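\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]
\numberwithin{equation}{section}
\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\En}{\mathbb{E}_N}
\newcommand{\Ec}{\mathbb{E}_N^{\circ}}
\renewcommand{\hat}{\widehat}

\begin{document}
\title[Double Machine Learning with Gaussian Tails]{Double Machine Learning of Treatment Effects\\ with Gaussian Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{footnotesize}
\noindent\textbf{Abstract.} Chernozhukov et al.\ (2017) prove that double machine learning (DML) gives efficient confidence intervals for the average treatment effect (ATE) and the average treatment effect on the treated (ATTE) at a fixed error level $\alpha$. We construct a single estimator that does so uniformly over all error levels down to any prescribed $e^{-o(N)}$, where $N$ is the sample size. It also needs less. The outcome may have only $q>2$ moments, and the black-box learners need to attain the product rate only with some fixed positive probability. For learners with general error rates $r_n$ and $s_n$, and data with a contaminated fraction $\eta$, we show that the minimax error at level $\alpha=e^{-t}$, in the worst case over learners, is of order $\sqrt{t/N}+\eta^{1-1/q}+r_ns_n$ with $n\asymp N/(t+N\eta)$.

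\end{footnotesize}

\section{Scores and Confidence Levels for Treatment Effects}

Let $W=(Y,D,Z)$ collect an outcome, a treatment $D\in\{0,1\}$ and controls. Write
\[
g_0(D,Z)=\Ep[Y\mid D,Z],\qquad m_0(Z)=\Ep[D\mid Z],\qquad \zeta=Y-g_0(D,Z).
\]
Under unconfoundedness (Rosenbaum and Rubin, 1983), the ATE is the mean of $g_0(1,Z)-g_0(0,Z)$, and the ATTE is its mean given $D=1$. We denote either target by $\theta_0$ and work with the efficient scores of Robins and Rotnitzky (1995) and Hahn (1998). For the ATE, put $V=1$ and
\[
\varphi(W;g,m)=g(1,Z)-g(0,Z)+\Big(\frac{D}{m(Z)}-\frac{1-D}{1-m(Z)}\Big)(Y-g(D,Z)).
\]
For the ATTE, put $V=D$ and
\[
\varphi(W;g,m)=\Big(D-\frac{(1-D)m(Z)}{1-m(Z)}\Big)(Y-g(0,Z)).
\]
Let $\varphi_0=\varphi(W;g_0,m_0)$ and $\mu=\Ep V$. In both cases $\theta_0=\Ep\varphi_0/\mu$, the efficient influence function is $\psi=(\varphi_0-\theta_0V)/\mu$, and the efficiency bound is $\sigma^2=\Ep\psi^2$.

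Chernozhukov et al.\ (2017, 2018) cross-fit these scores using arbitrary learners of $g_0$ and $m_0$. They assume that, with probability tending to one, both learners are consistent and the product of their $L^2$ errors is $o(N^{-1/2})$. The resulting interval has half-length about $z_\alpha\sigma/\sqrt N$, where $z_\alpha=\Phi^{-1}(1-\alpha/2)$, and it misses $\theta_0$ with probability $\alpha+o(1)$. Chernozhukov, Newey and Singh (2023), Quintas-Martinez (2022) and Qiu (2025) quantify the $o(1)$ term by bounds of Berry--Esseen type. Such additive bounds are uninformative when $\alpha\ll N^{-1/2}$, as happens when many effects are screened at once. The limitation lies in the estimator as well as in the bounds: under the assumptions of Chernozhukov et al.\ (2017), the DML interval can miss with probability of order $(\log N)^{-2}$ even when $\alpha=e^{-\sqrt N}$ (Appendix A).

For the mean of an observed variable, Gaussian tails with the sharp constant are available from Catoni (2012), Devroye et al.\ (2016), Lee and Valiant (2020) and Minsker (2023). Applying those estimators to cross-fitted scores does not solve our problem, because the scores are biased whenever the learners fail, and this can be far more likely than $\alpha$.

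We show that the product rate is nevertheless enough. Write $t=\log(1/\alpha)$. Among a large multiple of $t$ fits trained on disjoint subsamples, one is accurate except with probability $\alpha$. These subsamples have size $n\asymp N/t$, and at that size the product rate gives a bias of $o(\sqrt{t/N})$. This is negligible next to $z_\alpha\sigma/\sqrt N$. The remaining tasks are to find an accurate fit among arbitrarily bad ones using heavy-tailed data, to keep the efficient constant, and to do both without knowing $\alpha$.

We do not relax the product rate itself. That is impossible for general learners (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2024), although it can be done under further structure; see Gu et al.\ (2026) and Chernozhukov and Shi (2026).

\section{Algorithm and Main Result}

We observe a random sample $(W_i)_{i=1}^N$, with $N$ a multiple of $3$. A \emph{learner} maps a training sample of any size to a real-valued measurable function. It may be randomized, with an independent seed for each run. Propensity fits are trimmed to $[\varepsilon,1-\varepsilon]$. A \emph{level} is a power of two $L$ with $16\le L\le N/3$. To each level we attach
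\[
b=b_L=\lfloor N/(3L)\rfloor,\qquad B=B_L=b^{1/q},\qquad T_Bx=\max\{-B,\min\{x,B\}\}.
\]
The algorithm takes as inputs the two learners, the constants $\varepsilon$ and $q$ of Assumption \ref{as}, and a top level $\bar L$.

\begin{framed}
\noindent\textbf{Algorithm: Cross-Fitting with Selection among Subsample Fits}

\textbf{Step 1.} Split $\{1,\dots,N\}$ into folds $I_1,I_2,I_3$ of equal size, indexed modulo $3$. For each $k$ and each $n\in\{1,2,4,\dots\}$ with $n\le N/3$, train both learners on $\lfloor N/(3n)\rfloor$ disjoint subsets of $I_{k+1}$ of size $n$. For each $k$ this gives a library of outcome fits and a library of propensity fits. Let $n(f)$ be the training size of a fit $f$.

\textbf{Step 2.} For each $k$ and each level $L$, take $L$ disjoint blocks of size $b$ from $I_{k+2}$. For a fit $f$ in a library belonging to $k$, let
\[
\ell_j(f)=(\text{mean squared prediction error of $f$ on block $j$})+1/n(f).
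\]
From each of the two libraries choose a minimizer of
\[
f\longmapsto\max_{f'}\ \operatorname*{median}_{1\le j\le L}\{\ell_j(f)-\ell_j(f')\},
\]
where $f'$ ranges over the same library. Call the choices $\hat g_{k,L}$ and $\hat m_{k,L}$.

\textbf{Step 3.} For $i\in I_k$, let $\hat\varphi_{i,L}=\varphi((T_BY_i,D_i,Z_i);T_B\hat g_{k,L},\hat m_{k,L})$. Put
\[
\hat\beta_L=\frac1N\sum_{i=1}^N\hat\varphi_{i,L},\qquad
\hat\mu=\max\Big\{\frac1N\sum_{i=1}^NV_i,\frac\varepsilon2\Big\},\qquad
\hat\theta_L=\hat\beta_L/\hat\mu.
\]

\textbf{Step 4.} Let $\hat L\le\bar L$ be the smallest level such that $|\hat\beta_L-\hat\beta_{2L}|\le\sqrt{L/N}$ for all levels $L$ with $\hat L\le L<\bar L$. Report
\[
\tilde\theta=\hat\theta_{\hat L},\qquad
\hat\sigma^2=\frac1{N\hat\mu^2}\sum_{i=1}^N(\hat\varphi_{i,\bar L}-\tilde\theta V_i)^2 .
\]
\end{framed}

Raising confidence by repeated training and validation is an old device in learning theory (Haussler et al., 1991). The median-of-means criterion in Step 2 comes from Lugosi and Mendelson (2020) and Lecu\'e and Lerasle (2020). The closest precedent is Kwon, Lecu\'e and Lerasle (2021), who use it to select among fits trained on dyadic subsamples under a norm-equivalence condition on the fitted functions. No such condition holds for a black box, so we add the penalty $1/n(f)$ and prove a selection bound that allows arbitrary candidates. Step 4 is a version of the rule of Lepski (1991). Devroye et al.\ (2016) use a related rule to free a mean estimator from the confidence level.

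Fix constants $p\in(0,1)$, $q>2$, $\varepsilon\in(0,1/2)$ and $c,C>0$. Let $\hat g_n$ and $\hat m_n$ be fits trained on $n$ independent draws from $P$, and let $\|\cdot\|_{P,q}$ be the $L^q(P)$ norm. We measure the learners by the $p$-quantiles of their errors:
\begin{align*}
r_n(P)&=\inf\{r:\Pr_P(\|\hat g_n-g_0\|_{P,2}\le r)\ge p\},\\
s_n(P)&=\inf\{s:\Pr_P(\|\hat m_n-m_0\|_{P,2}\le s)\ge p\}.
\end{align*}

\begin{assumption}\label{as}
The set $\mathcal P$ of laws of $W$ has two properties. (i) Each $P\in\mathcal P$ satisfies $\|Y\|_{P,q}\le C$ and $\|\zeta\|_{P,2}\ge c$, and almost surely $\Ep_P[\zeta^2\mid Z]\le C$ and $\varepsilon\le m_0(Z)\le1-\varepsilon$. (ii) As $n\to\infty$,
\[
\sup_{P\in\mathcal P}\big\{r_n(P)+s_n(P)+\sqrt n\,r_n(P)s_n(P)\big\}\to0 .
\]
\end{assumption}

\begin{remark}[Comparison of conditions]
Assumption 2.1 of Chernozhukov et al.\ (2017) requires $q>4$ and asks that the error bounds hold with probability tending to one. It implies Assumption \ref{as} with $p=1/4$. Indeed, with probability at least $1/2$ both errors are at least as large as their $1/4$-quantiles. For large $n$ this event meets the event on which the assumed bounds hold, so the quantiles obey those bounds up to a constant factor. (With $K$ folds their training sizes are multiples of $K-1$; for other sizes, discard fewer than $K-1$ observations.) In Assumption \ref{as} the constant $p$ may be small and unknown. With probability $1-p$ a learner may return anything, and the two learners need not succeed together.
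\end{remark}

\begin{theorem}\label{main}
Let $\theta_0$ be the ATE or the ATTE, let Assumption \ref{as} hold, and let $\bar L=\bar L_N$ be any levels with $\bar L/N\to0$.

(a) Uniformly in $P\in\mathcal P$,
\[
\sqrt N(\tilde\theta-\theta_0)=\frac1{\sqrt N}\sum_{i=1}^N\psi(W_i)+o_P(1),\qquad
\hat\sigma=\sigma+o_P(1),\qquad
\frac{\sqrt N(\tilde\theta-\theta_0)}{\hat\sigma}\rightsquigarrow N(0,1).
\]
Thus $\tilde\theta$ is efficient, and for fixed $\alpha$ the coverage of $[\tilde\theta\pm z_\alpha\hat\sigma/\sqrt N]$ tends to $1-\alpha$ uniformly.

(b) For every $\gamma>0$ there is $N_0$ such that, for all $N\ge N_0$, all $P\in\mathcal P$ and all $\alpha\in[e^{-\bar L},1/2]$,
\[
\Pr_P\Big(|\tilde\theta-\theta_0|>(1+\gamma)\,z_\alpha\,\hat\sigma/\sqrt N\Big)\le\alpha .
\]
The same is true with $\sigma$ in place of $\hat\sigma$.

(c) If also $\bar L/\log N\to\infty$, every moment of $\sqrt N(\tilde\theta-\theta_0)/\sigma$ converges to the corresponding moment of $N(0,1)$, uniformly in $P\in\mathcal P$. In particular $N\,\Ep_P(\tilde\theta-\theta_0)^2-\sigma^2\to0$ uniformly.
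\end{theorem}

Part (a) gives the conclusions of the theorem of Chernozhukov et al.\ (2017) under weaker conditions. Parts (b) and (c) are false for the usual DML estimator, even under their conditions. The proof is in Appendix B.

\begin{remark}[Sharpness of the constant]\label{sharp}
The factor $1+\gamma$ cannot be replaced by a constant below one, in the local nonparametric sense in which $\sigma^2$ is the efficiency bound. Fix $P$, and let $\alpha\to0$ with $t=o(N)$. For any estimator there are laws whose densities relative to $P$ are $1+O(\sqrt{t/N})$ and under which, for large $N$, the error exceeds $(1-\gamma)z_\alpha\sigma/\sqrt N$ with probability greater than $\alpha$. This follows from the argument of Bahadur (1960), which we include in Appendix B.
\end{remark}

\section{Accounting for Slow Learners and Contaminated Data}

The algorithm relies on fits trained on about $N/t$ observations. We now show that this loss of sample size is unavoidable, and we allow for general rates and for contamination. \v C\'i\v zek and \v C\'i\v zkov\'a (2026) study contamination using robust moment conditions and robust learners. Here the learners need not be robust.

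Call a sequence $(\bar r_n)$ \emph{regular} if $\bar r_1=1$, $\bar r_n$ is nonincreasing, and $\sqrt n\,\bar r_n$ is nondecreasing. Examples are $n^{-a}$ with $0\le a\le1/2$. Fix regular sequences $(\bar r_n)$ and $(\bar s_n)$, and $\eta\ge0$. Call a pair of laws $(P,Q)$ \emph{admissible} if $P$ satisfies Assumption \ref{as}(i), if $r_n(P)\le\bar r_n$ and $s_n(P)\le\bar s_n$ for all $n$, and if $\mathrm{TV}(P,Q)\le\eta$. All observations, including those used for training, are drawn independently from $Q$. The target is $\theta_0(P)$. Put
\[
t=\log\frac1\alpha,\qquad x=\eta+\frac tN,\qquad n_*=\lceil1/x\rceil,\qquad
\mathcal R=\sqrt{t/N}+\eta^{1-1/q}+\bar r_{n_*}\bar s_{n_*}.
\]

\begin{theorem}\label{rate}
Let $\theta_0$ be the ATE or the ATTE. There are constants $K_0$ and $K$, depending only on $(p,q,\varepsilon,c,C)$, such that (a) and (b) hold whenever $\alpha\le1/4$ and $x\le1/K$.

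(a) Let $L$ be the least power of two with $L\ge K_0Nx$. For any learners and any admissible pair, $\Pr_Q(|\hat\theta_L-\theta_0(P)|>K\mathcal R)\le\alpha$.

(b) Let $C\ge2$, $c\le1/2$ and $\varepsilon\le1/4$. There is a fixed pair of learners, with real-valued $Z$, such that every estimator $\hat\theta$ satisfies $\Pr_Q(|\hat\theta-\theta_0(P)|>\mathcal R/K)>\alpha$ for some admissible pair.

(c) Let $\eta=\eta_N$ and $n'=\lceil(\eta+1/N)^{-1}\rceil$, and suppose that $\eta^{1-1/q}+\bar r_{n'}\bar s_{n'}=o(N^{-1/2})$. There are levels $L=L_N$ such that, for any learners, $\sqrt N(\hat\theta_L-\theta_0)/\sigma\rightsquigarrow N(0,1)$ uniformly over admissible pairs. The variance formula of Step 4, with $(L,\hat\theta_L)$ in place of $(\bar L,\tilde\theta)$, is uniformly consistent for $\sigma^2=\sigma^2(P)$.
\end{theorem}

Parts (a) and (b) determine the order of the minimax quantile, in the terminology of Ma, Verchand and Samworth (2024). For $\eta=0$ and fixed $\alpha$ they reduce to the structure-agnostic rate $N^{-1/2}+\bar r_N\bar s_N$ of Jin and Syrgkanis (2024). In general the errors of the learners enter at the smaller sample size $n_*\asymp N/(t+N\eta)$.

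For example, let $\bar r_n\bar s_n=n^{-a}$ with $a>1/2$. Efficient inference then survives contamination of size
\[
\eta=o\big(N^{-1/(2\min\{a,\,1-1/q\})}\big),
\]
and uniform root-$N$ consistency can be impossible once $\eta$ is of larger order than this power of $N$. The lower bound concerns the worst case over learners with the given rates. A particular learner or function class may permit more.

\appendix

\section{Implementation and Examples}

\subsection*{Practical details}
The training sets in Step 1 have total size $O(N\log N)$. One may take for $\bar L$ the largest level not exceeding $N/\log N$. Any valid lower bounds for the overlap constant and the moment exponent can serve as $\varepsilon$ and $q$. Nothing else about $\mathcal P$ or the learners has to be known in Theorem \ref{main}. Its threshold $N_0$ depends on the speed of convergence in Assumption \ref{as}(ii), and we have not optimized any finite-sample constants.

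\subsection*{The tails of the usual DML estimator}
Let $P_0$ be the law under which $Z$, $D$ and $Y$ are independent and uniform on $[0,1)$, $\{0,1\}$ and $\{-1,1\}$. Then $g_0=0$, $m_0=1/2$ and $\theta_0=0$. Let $\Delta_n=1/\log n$ for $n\ge3$. Given $n$ observations, let the learners return $(g_0,m_0)$ if some $Z_i<1-\Delta_n^{1/n}$. Otherwise let them return $g(d,z)=1-d$ and $m=1/4$. They are exact with probability $1-\Delta_n$, so the conditions of Chernozhukov et al.\ (2017) hold.

Cross-fitting uses a training size $n\ge N/2$. With probability $\Delta_n^{N/n}\ge\Delta_n^2$, no covariate in the whole sample is below $1-\Delta_n^{1/n}$. On this event every fold of every partition gives the wrong fit. The ATE scores are then conditionally independent and bounded, with mean $-1/3$. Hence for any $\alpha=e^{-o(N)}$ the DML interval, even if widened by a constant factor, misses with probability at least $(1-o(1))(\log N)^{-2}$. Also, $N$ times the mean squared error diverges. Taking the mean or median over repeated partitions changes nothing.

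\subsection*{Many outcomes}
Suppose that $J$ outcomes each satisfy Assumption \ref{as}, uniformly. By Theorem \ref{main}(b), the $J$ intervals with critical value $(1+\gamma)z_{\alpha/J}$ have joint coverage at least $1-\alpha$ when $N\ge N_0$ and $\log(J/\alpha)\le\bar L$. Thus $J=e^{o(N)}$ is allowed with $q>2$ marginal moments, even if the learners fail for most of the outcomes on a typical sample. The simultaneous bands of Belloni et al.\ (2018) and Quintas-Martinez (2022) exploit correlation between the estimates, which these intervals do not. They require, however, that all nuisance fits be accurate together and that $\log J$ be at most a fractional power of $N$.

\section{Proofs}

\subsection*{Notation}
Constants in $\lesssim$ and $\asymp$ depend only on $(p,q,\varepsilon,c,C)$, and those in $\lesssim_M$ also on $M$. To treat both theorems at once, we take independent pairs $(W_i,W_i^\circ)$ with $W_i\sim Q$, $W_i^\circ\sim P$ and $\Pr(W_i\ne W_i^\circ)\le\eta$. In Theorem \ref{main}, $\eta=0$. Averages over the observed sample $(W_i)$ and the clean sample $(W_i^\circ)$ are written $\En$ and $\Ec$. The symbols $\Ep$ and $\|\cdot\|=\|\cdot\|_{P,2}$ refer to $P$, with fitted functions held fixed. Put
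\[
\tau=\mu\sigma=\|\varphi_0-\theta_0V\|,\qquad \xi_L=T_B\varphi_0-\theta_0V,\qquad
\kappa_L=\frac Bb\Big(1+\frac{\log b}L\Big).
\]
We have $N/(6L)\le b\le N/(3L)$. Since $q>2$, both $\sqrt b\,\kappa_L$ and $B\kappa_L$ tend to zero as $b\to\infty$, uniformly in $L$, and $\kappa_L\lesssim B/b+N^{-1/2}$.

By overlap, $\sum_d\Ep f(d,Z)\le\varepsilon^{-1}\Ep f(D,Z)$ for $f\ge0$. Consequently $|\theta_0|\lesssim1$, and each $U\in\{Y,g_0(D,Z),\varphi_0\}$ has $\|U\|_{P,q}\lesssim1$. As $B^q=b$, these variables satisfy
\begin{equation}\label{trunc}
P(|U|>B)\lesssim1/b,\qquad \Ep|U-T_BU|\lesssim B/b,\qquad \|U-T_BU\|^2\lesssim B^2/b .
\end{equation}
We use Bernstein's inequality in the following form. The average of $n$ i.i.d.\ variables, with absolute value at most $H$ and variance at most $v^2$, is within $v\sqrt{2u/n}+Hu/n$ of its mean with probability at least $1-2e^{-u}$.

\subsection*{Proof of Theorem \ref{main}}\

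\noindent\textbf{Step 1:} (Main Step). Let $n\le N/3$ be a power of two with $n\eta\le p/2$. Let $r,s\in[n^{-1/2},1]$ satisfy $r\ge r_n(P)$ and $s\ge s_n(P)$. Let $G$ be the event that each outcome library contains a fit of training size $n$ with error at most $r$, and each propensity library contains one with error at most $s$. A run on $n$ draws from $Q$ succeeds with probability at least $p-n\eta\ge p/2$. Each library contains at least $N/(6n)$ independent runs of this size, so
\begin{equation}\label{G}
\Pr(G^c)\le6\exp\{-pN/(12n)\}.
\end{equation}
Put $R_L=(r+b^{-1/2})(s+b^{-1/2})+\kappa_L$. Steps 2--5 prove the following claims, using only Assumption \ref{as}(i). For each $M\ge1$ there is $a_M\ge1$ such that, for each level $L$ with $b\eta\le1/a_M$, the bounds
\begin{gather}
|\hat\beta_L-\Ec T_B\varphi_0|\lesssim_MR_L,\qquad |\En V-\Ec V|\lesssim_M1/b,\label{c1}\\
\Big|\Big(\frac1N\sum_{i=1}^N(\hat\varphi_{i,L}-\theta_0V_i)^2\Big)^{1/2}-\tau\Big|\lesssim_Mr+s+\sqrt{B\kappa_L},\label{c2}\\
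|\hat\beta_L-\hat\beta_{2L}|\lesssim_MR_L\qquad\text{if $\eta=0$ and $2L$ is a level}\label{c3}
\end{gather}
hold on $G$ outside an event of probability at most $e^{-ML}$. Moreover $\tau\asymp1$, and for each $u>0$, with probability at least $1-2e^{-u}$,
\begin{equation}\label{c4}
|\Ec\xi_L|\le\tau\sqrt{2u/N}+K_1B(u/N+1/b),\qquad\text{where }K_1\lesssim1.
\end{equation}

Now let $\eta=0$ and take any sequence $P_N\in\mathcal P$. Fix $M\ge1$ and a sequence of levels $L_*\le\bar L$. Let $n$ be the largest power of two not exceeding $pN/(12ML_*)$, so that $n\to\infty$. Put $r=\max\{r_n(P_N),n^{-1/2}\}$ and $s=\max\{s_n(P_N),n^{-1/2}\}$. Assumption \ref{as}(ii) gives $r+s\to0$ and $rs=o(n^{-1/2})=o(\sqrt{L_*/N})$. Since $b_{\bar L}\to\infty$, it follows that $R_L=o(\sqrt{L/N})$ uniformly over $L_*\le L\le\bar L$.

Apply \eqref{G}--\eqref{c3} at all of these levels. For large $N$, outside an event of probability at most $8e^{-ML_*}$,
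\begin{equation}\label{key}
\begin{gathered}
\hat L\le L_*,\qquad \hat\beta_{L_*}-\theta_0\En V=\En\xi_{L_*}+o(\sqrt{L_*/N}),\\
\frac1N\sum_{i=1}^N(\hat\varphi_{i,\bar L}-\theta_0V_i)^2=\tau^2+o(1),
\end{gathered}
\end{equation}
where the remainders have deterministic bounds.

\emph{Part (a).} Take $L_*=16$, so that $\hat L=16$ in \eqref{key}. At this level \eqref{trunc} gives $\Ep|T_B\varphi_0-\varphi_0|=o(N^{-1/2})$. Since $M$ is arbitrary,
\[
\hat\beta_{\hat L}-\theta_0\En V=\mu\,\En\psi+o_P(N^{-1/2}).
\]
Also $\En V=\mu+o_P(1)$ and $\mu\ge\varepsilon$, so $\hat\mu=\En V$ with probability tending to one. This gives the linear expansion. The last relation in \eqref{key} and the triangle inequality give $\hat\sigma=\sigma+o_P(1)$. Lyapunov's central limit theorem applies because $\|\psi\|_{P,q}\lesssim1$ and $\sigma\asymp1$. The sequence $P_N$ was arbitrary, so all conclusions are uniform.

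\emph{Part (b).} If the assertion fails, it fails along a subsequence of pairs $(P_N,\alpha_N)$ on which $\alpha_N$ converges. If the limit $\alpha$ is positive, then by (a) the probability in question tends to $2\{1-\Phi((1+\gamma)z_\alpha)\}<\alpha$, a contradiction. So suppose that $t=\log(1/\alpha_N)\to\infty$. Then $t\le\bar L=o(N)$ and $z_{\alpha_N}/\sqrt{2t}\to1$.

Fix $h\in(0,1/2)$. Take $M=2/h^2$, and let $L_*$ be the least power of two with $L_*\ge h^2t$. For large $N$ this is a level not exceeding $\bar L$, and \eqref{key} fails with probability at most $8e^{-2t}$. When $\hat L\le L_*$, the definition of $\hat L$ gives
\[
|\hat\beta_{\hat L}-\hat\beta_{L_*}|\le\sum_{\text{levels }L<L_*}\sqrt{L/N}\le3\sqrt{L_*/N}\le3h\sqrt{2t/N}.
\]
Apply \eqref{c4} at level $L_*$ with $u=(1+h)t$. Its second term is $\lesssim_MB/b=o(\sqrt{t/N})$. By Hoeffding's inequality, $|\En V-\mu|\le\sqrt{t/N}$ except with probability $2e^{-2t}$. Therefore, outside an event of probability at most $10e^{-2t}+2e^{-(1+h)t}=o(\alpha_N)$,
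\[
|\tilde\theta-\theta_0|\le\big(\sqrt{1+h}+3h/\tau+o(1)\big)\,\sigma\sqrt{2t/N}.
\]
The right side tends to zero, so \eqref{key} also gives $\hat\sigma=\sigma+o(1)$ there. Since $\tau\gtrsim1$, a sufficiently small $h$ yields a contradiction, both for $\hat\sigma$ and for $\sigma$.

\emph{Part (c).} Let $S=\sqrt N|\tilde\theta-\theta_0|/\sigma$. The clipped scores are $\lesssim N^{1/q}$ in absolute value, so $S\lesssim N$ always. Part (b) with $\gamma=1$ gives $\Pr(S>2y)\le2\{1-\Phi(y)\}+e^{-\bar L}$ for all $y\ge1$. Hence the $k$th moment of $S$ is $O(1+N^ke^{-\bar L})=O(1)$ for every $k$. Uniform integrability and part (a) finish the argument.

\medskip
\noindent\textbf{Step 2:} Here we analyze the selection rule. The candidates are arbitrary and need not be square integrable.

\begin{lemma}\label{sel}
Under $P$, let $U=f_0(X)+e$ with $\Ep[e\mid X]=0$ and $\Ep[e^2\mid X]\le v$. Let $f_1,\dots,f_J$ be fixed functions with penalties $\pi_i\ge i/N$. Let $\hat f$ be chosen by the criterion in Step 2 of the algorithm, with these penalties and $L\ge16$ blocks of $b\ge N/(6L)$ draws from $Q$. Fix an index $o$ and a finite $\rho$ with $\rho^2\ge\|f_o-f_0\|^2+\pi_o+1/b$, and put
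\[
w=1+L^{-1}\log(b\rho^2),\qquad \Lambda=(b\rho^2/w)^{1/2}\ge1 .
\]
For each $M\ge1$ there are $a,A\ge1$, depending only on $(M,v)$, such that if $b\eta\le1/a$, then with probability at least $1-e^{-ML}$,
\[
\Ep\min\{(\hat f-f_0)^2,\Lambda^2\}\le A\rho^2 .
\]
\end{lemma}

\noindent\textbf{Proof.} Let $d_i=f_i-f_0$. Let $\langle\cdot,\cdot\rangle_j$ and $\|\cdot\|_j$ be the empirical inner product and norm on block $j$ of the clean sample. Define
\[
F_{ij}=\|d_i\|_j^2-2\langle e,d_i\rangle_j+\pi_i,\qquad S_{ij}=\langle e,d_i\rangle_j^2/\|d_i\|_j^2,
\]
with $0/0=0$. On a block where the two samples agree, $\ell_j(f_i)=\|e\|_j^2+F_{ij}$. Conditioning on the regressors shows that $\Ep S_{ij}\le v/b$. Since $2|\langle e,d_i\rangle_j|\le\|d_i\|_j^2/2+2S_{ij}$,
\begin{equation}\label{sand}
\tfrac12\|d_i\|_j^2-2S_{ij}+\pi_i\le F_{ij}\le\tfrac32\|d_i\|_j^2+2S_{ij}+\pi_i .
\end{equation}
Put $A=16(a+A')$, with $a,A'\ge1$ to be chosen. Call $i$ \emph{far} if $\Ep\min\{d_i^2,\Lambda^2\}>A\rho^2$. Consider four kinds of event on block $j$.
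\begin{enumerate}
\item The observed and clean blocks differ. This has probability at most $b\eta\le1/a$.
\item $F_{oj}>a\rho^2$. By \eqref{sand} and Markov's inequality, this has probability at most $(2+2v)/a$.
\item For a given $i$: $2S_{ij}>a/b+\pi_i/2$. This has probability at most $2v/\{a+i/(12L)\}$.
\item For a given far $i$ with $\pi_i\le8a\rho^2$: $\|d_i\|_j^2\le8a\rho^2$. Since $e^{-y}\le1-\min\{y,1\}/2$ for $y\ge0$, this has probability at most
\[
e^{8aw}\big(\Ep\exp(-d_i^2/\Lambda^2)\big)^b\le\exp(8aw-Aw/2)=e^{-8A'w}.
\]
\end{enumerate}
An event of probability at most $y$ occurs on $L/8$ or more of the independent blocks with probability at most $2^Ly^{L/8}$. For the third kind, the sum of these bounds over $i$ is at most
\[
2^L\Big(\frac{2v}a\Big)^{L/8}\int_0^\infty\Big(1+\frac y{12La}\Big)^{-L/8}dy
\le192a\,2^L\Big(\frac{2v}a\Big)^{L/8}\le192\cdot2^L(2v)^{L/8}a^{-L/16}.
\]
For the fourth kind there are at most $8a\rho^2N\le48aL\,b\rho^2$ indices. As $wL=L+\log(b\rho^2)$, the sum is at most $48aL\,2^Le^{-A'L}$. Choose $a$ large and then $A'$ large. With probability at least $1-e^{-ML}$, every event listed above then occurs on fewer than $L/8$ blocks. We assume this from now on.

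Fix $i$. More than $5L/8$ blocks avoid the first two events and the third event for this $i$. On these blocks, \eqref{sand} and $1/b\le\rho^2$ give
\begin{equation}\label{gap}
\ell_j(f_i)-\ell_j(f_o)\ge\tfrac12\|d_i\|_j^2+\tfrac12\pi_i-2a\rho^2\ge-2a\rho^2 .
\end{equation}
As this holds for every $i$, the criterion at $f_o$ is at most $2a\rho^2$. The same is then true at the minimizer $\hat f$. Let $i$ now be its index. We get $\ell_j(f_i)-\ell_j(f_o)\le2a\rho^2$ on at least $L/2$ blocks, and \eqref{gap} holds on more than $L/8$ of them. On those blocks $\|d_i\|_j^2+\pi_i\le8a\rho^2$. If $i$ were far, its fourth event would thus occur on more than $L/8$ blocks. So $i$ is not far. \qed

\medskip
We apply the lemma to each library, conditionally on its training fold. The number of fits with training size at least $n(f)$ is at most $2N/(3n(f))$. So if the fits are listed by decreasing training size, the $i$th penalty is at least $i/N$. The conditional variances of $Y$ given $(D,Z)$ and of $D$ given $Z$ are at most $v=\max\{C/\varepsilon,1\}$. Whenever a library contains the fit required by $G$, use that fit as $f_o$. Take $\rho_g^2=2r^2+1/b$ for the outcome and $\rho_m^2=2s^2+1/b$ for the propensity score. Both are at most $3$, so $w/b\lesssim\kappa_L/B$.

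Write $\hat g=\hat g_{k,L}$, $\hat m=\hat m_{k,L}$ and $E=\{|\hat g-g_0|>\Lambda\}$, with $\Lambda$ computed from $\rho_g$. Since $|\hat m-m_0|\le1$, the truncation in the lemma is inactive for $\hat m$. Thus on $G$, outside an event of probability at most $6e^{-ML}$, for all three folds,
\begin{equation}\label{good}
\|\hat m-m_0\|\lesssim_M\rho_m,\qquad \|(\hat g-g_0)1_{E^c}\|\lesssim_M\rho_g,\qquad P(E)\lesssim_M\kappa_L/B .
\end{equation}

\medskip
\noindent\textbf{Step 3:} Here we bound the bias and variance of the clipped score. Fix $(\hat g,\hat m)$ satisfying \eqref{good}, and put
\[
H(W)=\varphi((T_BY,D,Z);T_B\hat g,\hat m)-T_B\varphi_0,\qquad \Delta=T_B\hat g-g_0 .
\]
Then $|H|\lesssim B$. Since $T_B$ is $1$-Lipschitz,
\[
|\Delta|\le|\hat g-g_0|1_{E^c}+2B1_E+|g_0-T_Bg_0|.
\]
By \eqref{trunc}, \eqref{good}, the Cauchy--Schwarz inequality and $|\hat m-m_0|\le1$,
\begin{equation}\label{delta}
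\Ep|\Delta(\hat m-m_0)|\lesssim_M\rho_g\rho_m+\kappa_L,\qquad \|\Delta\|^2\lesssim_M\rho_g^2+B\kappa_L .
\end{equation}
For the ATE, conditioning on $Z$ gives
\[
\Ep\varphi(W;T_B\hat g,\hat m)-\Ep\varphi_0
=\Ep\Big[(\hat m-m_0)\Big(\frac{\Delta(1,Z)}{\hat m}+\frac{\Delta(0,Z)}{1-\hat m}\Big)\Big].
\]
For the ATTE the same identity holds without the term in $\Delta(1,Z)$. By \eqref{trunc}, clipping $Y$ and $\varphi_0$ changes the two expectations by $\lesssim B/b$. For both targets we also have the pointwise bound
\[
|H|\lesssim|Y-T_BY|+|\Delta(0,Z)|+|\Delta(1,Z)|+|\hat m-m_0||\zeta|+|\varphi_0-T_B\varphi_0| .
\]
Using \eqref{trunc}, \eqref{delta}, overlap and $\Ep[\zeta^2\mid Z]\le C$, we conclude that
\begin{equation}\label{H}
|\Ep H|\lesssim_MR_L,\qquad \|H\|\lesssim_Mr+s+\sqrt{B\kappa_L}.
\end{equation}

\medskip
\noindent\textbf{Step 4:} Here we treat the true score and prove \eqref{c4}. The variable $\varphi_0-\theta_0V$ is a function of $(D,Z)$ plus $\zeta$ times a function of $(D,Z)$ whose absolute value is at least $\varepsilon$. The two summands are orthogonal, so $\varepsilon c\le\tau\lesssim1$. By \eqref{trunc},
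\[
|\xi_L|\lesssim B,\qquad |\Ep\xi_L|\lesssim B/b,\qquad \big|\|\xi_L\|-\tau\big|\lesssim B/\sqrt b\le1 .
\]
Bernstein's inequality and $\sqrt{u/(Nb)}\le u/N+1/b$ now give \eqref{c4}. Next, both $\xi_L^2$ and its variance are $\lesssim B^2$. Bernstein's inequality with $u=ML$ therefore shows that, with probability at least $1-2e^{-ML}$,
\begin{equation}\label{var}
|(\Ec\xi_L^2)^{1/2}-\tau|\le|\Ec\xi_L^2-\tau^2|/\tau\lesssim_MB/\sqrt b\le\sqrt{B\kappa_L}.
\end{equation}

\medskip
\noindent\textbf{Step 5:} Here we prove \eqref{c1}--\eqref{c3}. Each use of Bernstein's inequality below has $u=ML$, so that $u/N\lesssim_M1/b$. The function $H=H_k$ for fold $k$ is independent of the pairs in $I_k$. Condition on the other two folds and the seeds, and suppose that \eqref{good} holds for fold $k$. Bernstein's inequality for $H_k$ and $H_k^2$, together with \eqref{H} and $B/b\le\kappa_L$, gives
\begin{align*}
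\Big|\frac3N\sum_{i\in I_k}H_k(W_i^\circ)\Big|&\lesssim_MR_L+\frac{r+s+\sqrt{B\kappa_L}}{\sqrt b}+\frac Bb\lesssim R_L,\\
\frac3N\sum_{i\in I_k}H_k^2(W_i^\circ)&\lesssim_M\|H_k\|^2+\frac{B^2}b\lesssim_Mr^2+s^2+B\kappa_L .
\end{align*}
Since $\eta\le1/b$, Bernstein's inequality also shows that the fraction of indices with $W_i\ne W_i^\circ$ is $\lesssim_M1/b$. Evaluating the fitted scores at $W_i$ in place of $W_i^\circ$ thus changes them by $\lesssim_MB/b$ on average and by $\lesssim_MB/\sqrt b$ in root mean square. The same holds for $V$, with $1$ in place of $B$. Together with \eqref{var}, this proves \eqref{c1} and \eqref{c2}.

Finally, $|T_{B_L}\varphi_0-T_{B_{2L}}\varphi_0|\le B_L1\{|\varphi_0|>B_{2L}\}$ and $b_{2L}\asymp b_L$. By \eqref{trunc} and Bernstein's inequality, the sample average of the right side is $\lesssim_MB/b$. Since $R_{2L}\lesssim R_L$, claim \eqref{c3} follows from \eqref{c1} at levels $L$ and $2L$.

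The exceptional probabilities add up to at most $100e^{-ML}$. Running Steps 2--5 with $M+1$ in place of $M$ makes the total at most $e^{-ML}$, because $L\ge16$. \qed

\subsection*{Proof of Theorem \ref{rate}}
A regular sequence satisfies $n^{-1/2}\le\bar r_n\le1$, and $\bar r_{n_2}\le\bar r_{n_1}\le\sqrt{n_2/n_1}\,\bar r_{n_2}$ for $n_1\le n_2$. We use these facts throughout.

\medskip
\noindent\textbf{Step 1:} (Part (a)). Take $M=1$ and $K_0=\max\{16,a_1\}$. Let $n$ be the largest power of two not exceeding $p/(48x)$, and put $r=\bar r_n$ and $s=\bar s_n$. If $K$ is large, then $n$ exists, $L$ is a level, $b\eta\le1/a_1$, and $n\asymp b\asymp n_*$. By \eqref{G}, $\Pr(G^c)\le6\alpha^4$. Also
\[
R_L\lesssim\bar r_{n_*}\bar s_{n_*}+x^{1-1/q}+N^{-1/2}\lesssim\mathcal R .
\]
Use \eqref{c1}, then \eqref{c4} with $u=3t$, and Hoeffding's inequality for $\Ec V$. Outside an event of probability at most $6\alpha^4+\alpha^{16}+4\alpha^3\le\alpha$, we obtain $|\hat\beta_L-\theta_0\En V|\lesssim\mathcal R$ and $|\En V-\mu|\lesssim\sqrt x$. For large $K$ the second bound forces $\hat\mu=\En V\ge\varepsilon/2$, and (a) follows.

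\medskip
\noindent\textbf{Step 2:} (Part (c)). We have $n'\to\infty$ and $n'\le N$. Both $\bar r_{n'}$ and $\bar s_{n'}$ are at least $N^{-1/2}$ and their product is $o(N^{-1/2})$, so both tend to zero. Let $h_N\to\infty$ with $h_N=o(n')$. Let $L$ be the least power of two with $L\ge h_NN/n'$, and let $n$ be the largest power of two not exceeding $b$. Then $n\asymp b\asymp n'/h_N\to\infty$, $b\eta\to0$ and $\Pr(G^c)+e^{-L}\to0$. With $r=\bar r_n$ and $s=\bar s_n$,
\[
r+s\lesssim\sqrt{h_N}(\bar r_{n'}+\bar s_{n'}),\qquad
R_L\lesssim h_N\big\{\bar r_{n'}\bar s_{n'}+(\eta+1/N)^{1-1/q}\big\}+N^{1/q-1}\log N .
\]
If $h_N$ grows slowly enough, then $r+s\to0$ and $R_L=o(N^{-1/2})$. By \eqref{c1} and \eqref{trunc}, $\hat\theta_L-\theta_0=\Ec\psi+o_P(N^{-1/2})$. Lyapunov's theorem and \eqref{c2} give (c).

\medskip
\noindent\textbf{Step 3:} (Learners for part (b)). The idea is that rare covariate values reveal the nuisance functions. Consider all pairs $(g,m)$ of the following form. The function $g(1,\cdot)$ is zero. On $[0,1)$, both $g(0,\cdot)$ and $m$ are step functions with rational values and breakpoints, and $1/4\le m\le3/4$. Outside $[0,1)$, $g=0$ and $m=1/2$. Label these countably many pairs by the integers $2,3,\dots$. If some training covariate equals a label, the learners return the pair with the first label observed. Otherwise they return $(0,1/2)$. Under the law $P_0$ of Appendix A they are always exact, so $(P_0,P_0)$ is admissible.

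Put $\lambda=x/8$ and $n_1=\lceil\lambda^{-1}\log\{1/(1-p)\}\rceil\asymp n_*$. Let $P'$ be a law with $Z$ uniform on $[0,1)$ whose nuisance pair has label $k$ and satisfies
\begin{equation}\label{small}
\sup|g|\le\bar r_{n_1},\qquad \sup|m-1/2|\le\bar s_{n_1}.
\end{equation}
Let $P'_\lambda$ draw from $P'$ with probability $1-\lambda$. With probability $\lambda$, it sets $Z=k$ and draws $(Y,D)$ as under $P_0$. The nuisance pair of $P'_\lambda$ is still the pair with label $k$. For $n\ge n_1$ the learners are exact with probability at least $1-(1-\lambda)^n\ge p$. For $n<n_1$ their errors never exceed $\bar r_n$ and $\bar s_n$, by \eqref{small}. So $P'_\lambda$ meets the rate conditions.

Every $P'$ used below has $\Ep|Y|^q\le2$, $\Ep[Y^2\mid Z]\le2$, and treated outcomes that are uniform on $\{-1,1\}$ given $Z$. The last property gives $\|\zeta\|^2\ge1/4$. Hence $P'_\lambda$ also satisfies Assumption \ref{as}(i).

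Suppose that an estimator satisfies $\Pr_Q(|\hat\theta-\theta_0(P)|>\delta)\le\alpha$ for all admissible pairs. The event $F=\{|\hat\theta|\le\delta\}$ then has $\Pr_{P_0}(F)\ge3/4$. We claim that
\begin{equation}\label{red}
\theta_0(P'_\lambda)>2\delta\quad\Longrightarrow\quad\Pr_{P'}(F)\le\sqrt\alpha\le1/2 .
\end{equation}
If $\eta\ge t/N$, then $\lambda\le\eta/4$, the pair $(P'_\lambda,P')$ is admissible, and $\Pr_{P'}(F)\le\alpha$. Otherwise $\lambda\le t/(4N)$. The pair $(P'_\lambda,P'_\lambda)$ is admissible, and conditioning on no label being observed gives
\[
\alpha\ge\Pr_{P'_\lambda}(F)\ge(1-\lambda)^N\Pr_{P'}(F)\ge\sqrt\alpha\,\Pr_{P'}(F).
\]
This proves \eqref{red}. It remains to bound $\delta$ below by a constant multiple of each term of $\mathcal R$.

\medskip
\noindent\textbf{Step 4:} (The product term). We use a random-sign mixture of the type used by Robins et al.\ (2009) and Jin and Syrgkanis (2024). Choose rationals $u\in[\bar r_{n_1}/8,\bar r_{n_1}/4]$ and $v\in[\bar s_{n_1}/8,\bar s_{n_1}/4]$. Cut $[0,1)$ into $J$ equal cells, and let $\omega$ be uniform on $\{-1,1\}^J$. Under $P'=P'(\omega)$, let $Y\in\{-1,1\}$, and on cell $j$ let
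\[
m=(1+v\omega_j)/2,\qquad g(0,\cdot)=-u(\omega_j+v).
\]
Then \eqref{small} holds. Averaged over $\omega_j$, the function $m$ equals $1/2$ and $(1-m)g(0,\cdot)$ equals zero. So the averaged law of one observation in a cell is the same as under $P_0$. Two of the $N$ observations share a cell with probability at most $N^2/J$. The average of $\Pr_{P'}(F)$ over $\omega$ is therefore at least $3/4-N^2/J$.

Now let $J\to\infty$ with $N$ fixed. Since $J^{-1}\sum_j\omega_j\to0$ in probability, $\theta_0(P'_\lambda)$ tends in probability to $(1-\lambda)uv$ for the ATE and to $2(1-\lambda)uv$ for the ATTE. If $2\delta<(1-\lambda)uv$, then \eqref{red} bounds the same average by $1/2+o(1)$, a contradiction. Hence $\delta\ge uv/4\gtrsim\bar r_{n_*}\bar s_{n_*}$.

\medskip
\noindent\textbf{Step 5:} (The other two terms). These are standard two-point arguments. Since $\bar r_{n_1}\ge n_1^{-1/2}\gtrsim\sqrt x$, we can fix a constant $c_0\in(0,1/4]$ with $c_0\sqrt x\le\bar r_{n_1}$.

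First let $P'$ have $m=1/2$, $Y\in\{-1,1\}$ and $g(0,\cdot)=-h$ on $[0,1)$, where $h$ is a rational between $c_0\sqrt{t/N}/2$ and $c_0\sqrt{t/N}$. Then \eqref{small} holds and $\int(dP_0/dP')^2dP'\le1+h^2$. By the Cauchy--Schwarz inequality and $t\ge\log4$,
\[
\Pr_{P'}(F)\ge\tfrac9{16}e^{-Nh^2}\ge\tfrac9{16}e^{-t/16}>e^{-t/2}.
\]
So \eqref{red} gives $2\delta\ge\theta_0(P'_\lambda)=(1-\lambda)h\gtrsim\sqrt{t/N}$.

If $\eta<t/N$, then $\eta^{1-1/q}\le\sqrt{t/N}$ and we are done. Otherwise, choose $y$ between $c_0\eta^{-1/q}/2$ and $c_0\eta^{-1/q}$ with $\eta y$ rational. Obtain $P'$ from $P_0$ by replacing the outcome of a control unit by $-y$ with probability $\eta/2$. The moment bounds of Step 3 hold. So does \eqref{small}, because $|g|\le\eta y/2\le c_0\sqrt\eta$. Since $\mathrm{TV}(P'_\lambda,P_0)\le\lambda+\eta/4\le\eta$, the pair $(P'_\lambda,P_0)$ is admissible. As $\Pr_{P_0}(F)>\alpha$, we must have $2\delta\ge\theta_0(P'_\lambda)=(1-\lambda)\eta y/2\gtrsim\eta^{1-1/q}$. This proves (b). \qed

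\subsection*{Proof of Comment \ref{sharp}}
Fix $a\in(0,1)$ with $a^2>1-\gamma$. Truncating and standardizing $\psi$ gives a bounded $S$ with $\Ep S=0$, $\Ep S^2=1$ and $\Ep[\psi S]\ge a\sigma$. Let $dP_h=(1+hS)dP$. Since $\psi$ is the pathwise derivative of the target (Hahn, 1998), $\theta_0(P_h)=\theta_0(P)+h\Ep[\psi S]+o(h)$.

Suppose that $F=\{\hat\theta\le\theta_0(P)\}$ has $\Pr_P(F)\ge1/2$, and take $h=a\sqrt{2t/N}$. In the opposite case use $F^c$ and $-h$. Under $P$, the log likelihood ratio $\sum_i\log(1+hS(W_i))$ has mean $-(a^2+o(1))t$ and variance $O(t)$. It therefore exceeds $-at$ with probability tending to one, and $\Pr_{P_h}(F)\ge(1/2-o(1))e^{-at}>\alpha$. On $F$, the error under $P_h$ is at least $(a^2-o(1))\sigma\sqrt{2t/N}$, and $\sqrt{2t}/z_\alpha\to1$. \qed

\end{document}
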